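# Sampling Thresholds for Stochastic Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar, Chekuri and Pál showed that a two-stage stochastic program with a black-box distribution can be replaced by a sampled program with almost no loss in approximation ratio. Their argument treats integer and linear programs alike, and its sample size grows at least linearly with the number $n$ of first-stage variables. We ask which approximation ratios really need so many samples. We study vertex cover and, more generally, hitting set with edges of size at most $d$, when costs rise by a factor of at most $\lambda$ in the second stage.

We show that the linear relaxation needs $\Theta(\lambda\varepsilon^{-2}\log d)$ samples for ratio $1+\varepsilon$, with no dependence on $n$. For the integer problem, the infimum of the ratios attainable with a sample size independent of $n$ is exactly $\min\{\lambda,d\}$. A little below $d$, nearly linearly many samples become necessary. When $\lambda$ exceeds a large constant, ratio $d-2-\varepsilon$ requires $\lambda n^{1-o(1)}$ samples. For vertex cover, some constant ratio above 1 requires $\lambda n/\mathrm{polylog}\,n$ samples. The lower bounds are unconditional and allow unlimited computation.

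## 1 Introduction

A two-stage stochastic program has the form

$$\min_{x\in X}\ f(x)=c\cdot x+\mathbf E_{\omega\sim\pi}[q(x,\omega)].\tag{1}$$

The action $x$ is chosen before the scenario $\omega$ is known, and $q(x,\omega)$ is the cost of completing it afterwards. The distribution $\pi$ is available only through independent samples.

As an example, suppose that depots can be built at $n$ sites, and that each potential customer is within reach of at most $d$ sites. A scenario lists the customers who appear, and each of them needs a depot within reach. A depot built late costs up to $\lambda$ times as much as one built early. Viewing sites as vertices and customers as edges, we obtain stochastic *$d$-hitting set*. Equivalently, this is set cover with every element in at most $d$ sets. The case $d=2$ is vertex cover.

Shmoys and Swamy [17] solved the linear relaxation to within $1+\varepsilon$ using $\mathrm{poly}(n,\lambda,1/\varepsilon)$ samples, and showed that a linear dependence on $\lambda$ is unavoidable. Rounding gives ratio $d+\varepsilon$ for the integer problem [5]. Charikar, Chekuri and Pál [6] showed that no relaxation is needed. With $O(\lambda^2\varepsilon^{-4}\log|X|\log\delta^{-1})$ samples, the optimum of the sampled integer program is a $(1+\varepsilon)$-approximation with probability $1-\delta$. Variants of their method preserve the ratio of any approximation algorithm. Further bounds appear in [16, 1]. All of these grow with the dimension; in our example $\log|X|=n$.

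Smaller samples are known to suffice in some settings. Boosted sampling [12] uses about $\lambda$ samples and, under uniform inflation, gives a constant ratio larger than 2 for vertex cover. Gupta, Kehne and Levin [11] obtain a logarithmic ratio from $\lambda$ samples for a version of set cover with independent demands. Mirror descent on a simplex has a logarithmic dependence on the dimension [15]. Recently Cheng, Zheng, Molinaro and Basu [7] compared integer and continuous variables for general classes of objectives under additive error. For Lipschitz objectives on a box they found no difference in sample complexity.

This leaves a question about the concrete problems for which [6] was designed. Suppose that we can solve integer programs exactly, so that computation is no obstacle. *How many samples does it take to do better than rounding the linear relaxation?* We know of no earlier lower bound for vertex cover that grows with $n$ when $\lambda$ is fixed.

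**Results:** We first show that the relaxation has sample complexity $\Theta(\lambda\varepsilon^{-2}\log d)$ (Theorems 3 and 5). The same number of samples gives ratio $(1+\varepsilon)d$ for the integer problem in polynomial time. In particular, $O(\lambda/\varepsilon^2)$ samples give ratio $2+\varepsilon$ for vertex cover on graphs of any size. Buying nothing early gives ratio $\lambda$, and every ratio bounded away from $\min\{\lambda,d\}$ from below requires $\Omega(\lambda\log n)$ samples (Theorem 6).

Our main result, Theorem 7, is that the sample complexity becomes nearly linear in $n$ at ratio $d-2-\varepsilon$, and at some constant ratio above 1 for vertex cover. Thus an integer program can need almost $n$ times as many samples as its own relaxation. In particular, the factor $\log|X|$ in [6] is essentially necessary already for vertex cover. For set cover it remains so even if we accept an arbitrary constant loss in the ratio.

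We do not determine the order of growth for ratios between $d-2$ and $d$, or for ratios just below 2 in vertex cover. There it lies between $\log n$ and $n$.

The algorithm uses a shifted entropy potential from online algorithms [3, 4]. The main lower bound uses two published theorems on probabilistically checkable proofs, stated as Facts 10 and 13. Its gadgets are adapted from the hardness reductions of Feige et al. [10] and Dinur et al. [9]. Here they serve to hide information, and no complexity assumption is involved.

## 2 Preliminaries

We are given a set $V$ of $n$ vertices, costs $c_v>0$, and parameters $d\ge2$ and $\lambda\ge1$. A scenario $\omega$ consists of a family $E_\omega$ of nonempty subsets of $V$ of size at most $d$, called edges, and prices $0\le c^\omega_v\le\lambda c_v$. Inflation is *uniform* if always $c^\omega=\lambda c$. Our upper bounds allow general prices, and our lower bounds use only uniform inflation. The *empty* scenario has no edges.

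We identify sets with their indicator vectors and write $x(e)=\sum_{v\in e}x_v$. In (1) we take $X=\{0,1\}^V$ and

$$q(x,\omega)=\min\{c^\omega\cdot r\ :\ r\in\{0,1\}^V,\ x(e)+r(e)\ge1\text{ for all }e\in E_\omega\}.$$

Let $Z^*=\min f$. Allowing arbitrary $x,r\ge0$ defines $q_{LP}$, $f_{LP}$ and $Z_{LP}\le Z^*$. Postponing an optimal first-stage purchase shows that $f(0)\le\lambda Z^*$.

**Definition 1** *An action $x$ is an* $\alpha$-approximate minimizer *if $f(x)\le\alpha Z^*$. An algorithm draws $N$ samples and returns an action $\hat x$. It has* ratio $\alpha$ *if $\mathbf E[f(\hat x)]\le\alpha Z^*$ for every $\pi$. Ratios for the relaxation are defined using $f_{LP}$ and $Z_{LP}$.*

The lower bounds for the integer problem rest on a counting argument. Consider distributions $\pi_s$ on a common weighted vertex set, indexed by a finite set of *secrets* $s$. We call them a *$(p,B)$-family* if a sample is generated as follows. With probability $1-p$ it is the empty scenario. Otherwise it is a fixed function of a random *seed*, whose law does not depend on $s$, and a $B$-bit *answer*, which is determined by $s$ and the seed.

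**Lemma 2** *Suppose that in a $(p,B)$-family every fixed action is an $\alpha$-approximate minimizer for at most a $2^{-h}$ fraction of the secrets. For a uniformly random secret, any algorithm returns an $\alpha$-approximate minimizer with probability at most $2^{-h/2}+2pBN/h$. Hence ratio $(1-\delta)\alpha$ requires $N\ge(\delta-2^{-h/2})\,h/(2pB)$.*

**Proof:** Condition on the algorithm's coins, on which samples are empty, and on the seeds. The secret remains uniform. By Markov's inequality, the number of nonempty samples exceeds $h/(2B)$ with probability at most $2pBN/h$. Otherwise the output takes at most $2^{h/2}$ values as $s$ varies, and a union bound proves the first claim. For the second, an algorithm with ratio $(1-\delta)\alpha$ returns an $\alpha$-approximate minimizer with probability at least $\delta$. ■

The bounds derived from Lemma 2 therefore also apply to algorithms that succeed only with constant probability. Our constructions extend to all large $n$ by adding vertices that lie in no edge.

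## 3 Continuous Case

**Theorem 3** *For $0<\varepsilon\le1$, ratio $1+\varepsilon$ for the relaxation can be attained with $N=\lceil16\lambda\varepsilon^{-2}\ln(2d+1)\rceil$ samples, by solving one single-scenario linear program per sample.*

A multiplicative update normally starts with some mass on every coordinate. Keeping the total initial cost small then leads to a factor $\log n$. We instead start at zero and apply the update to $x_v+1/d$. The shift is never purchased, and it adds at most 1 to any edge.

By duality,

$$q_{LP}(x,\omega)=\max\Big\{\sum_{e\in E_\omega}y_e(1-x(e))\ :\ y\ge0,\ \sum_{e\ni v}y_e\le c_v^\omega\text{ for all }v\Big\}.\tag{2}$$

Put $\beta=\varepsilon/2$ and $\eta=\beta/(2\lambda)$. Given the current point $x$ and a fresh sample $\omega$, let $y$ be optimal in (2) and let $a_v=\sum_{e\ni v}y_e$. Define an intermediate point $x^+$ and the next point $x'$ by

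$$x_v^++\tfrac1d=(x_v+\tfrac1d)\,e^{\eta a_v/c_v},\qquad x'_v+\tfrac1d=\max\{\tfrac1d,\ (x^+_v+\tfrac1d)\,e^{-\eta}\}.$$

Starting at $x^1=0$, this produces $x^1,\dots,x^{N+1}$. The algorithm returns the average $\bar x$ of the first $N$ points.

Let $x^*\in[0,1]^V$ minimize $f_{LP}$, put $u=(1+\beta)x^*$, and define the nonnegative potential

$$\Phi(x)=\sum_v c_v\Big[(u_v+\tfrac1d)\ln\frac{u_v+1/d}{x_v+1/d}+x_v-u_v\Big].$$

We will show that every step has two properties.

(P1) $\Phi(x^+)-\Phi(x)\le\eta\,[(1+\beta)\,q_{LP}(x^*,\omega)-q_{LP}(x,\omega)]$.

(P2) $\Phi(x')-\Phi(x^+)\le\eta\,[(1+\beta)\,c\cdot x^*-c\cdot x']$.

**Proof of Theorem 3:** Add (P1) and (P2) over all steps. Since $x^1=0$, we have $\sum_{t\le N}c\cdot x^t\le\sum_{t\le N}c\cdot x^{t+1}$. The $t$-th sample is independent of $x^t$, and $f_{LP}$ is convex. Taking expectations therefore gives

$$\mathbf E[f_{LP}(\bar x)]\le(1+\beta)Z_{LP}+\frac{\Phi(0)}{\eta N}.$$

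Using $\ln(1+du_v)\le du_v$, we get

$$\Phi(0)\le\sum_vc_vu_v\ln(1+du_v)\le2Z_{LP}\ln(2d+1).$$

By the choice of $N$, it follows that $\Phi(0)/(\eta N)\le\varepsilon Z_{LP}/2$. ■

**Lemma 4** *Properties (P1) and (P2) hold.*

**Proof:** We have $0\le\eta a_v/c_v\le\beta/2$, and $e^\tau-1\le(1+\beta/2)\tau$ for $\tau$ in this range. Hence

$$\Phi(x^+)-\Phi(x)\le\eta\,a\cdot(x-u)+\frac{\eta\beta}2\sum_va_v(x_v+\tfrac1d).$$

Let $Y=\sum_ey_e$. By (2), $a\cdot x=Y-q_{LP}(x,\omega)\le Y$ and $a\cdot x^*\ge Y-q_{LP}(x^*,\omega)$. Also $\sum_va_v\le dY$. The second term above is thus at most $\eta\beta Y$, while the first is at most

$$\eta\,[-\beta Y+(1+\beta)q_{LP}(x^*,\omega)-q_{LP}(x,\omega)].$$

This proves (P1).

For (P2), write $x_v^++1/d=(x'_v+1/d)e^{\tau_v}$. Then $0\le\tau_v\le\eta$, and $\tau_v=\eta$ unless $x_v'=0$. Since $x_v^+-x_v'\ge\tau_v(x'_v+1/d)$,

$$\Phi(x')-\Phi(x^+)\le\sum_vc_v\tau_v(u_v-x'_v)\le\eta\,c\cdot(u-x').\qquad■$$

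The sample size is optimal in all three parameters.

**Theorem 5** *For $\lambda\ge2$ and $\varepsilon\le1/80$, ratio $1+\varepsilon$ for the relaxation requires $\Omega(\lambda\varepsilon^{-2}\log d)$ samples.*

**Proof:** Take $2d$ vertices of unit cost and put $\gamma=40\varepsilon$. For a vertex $v$, let $\pi_v$ give the empty scenario with probability $1-2/\lambda$. Otherwise it gives a single $d$-subset $e$, chosen with probability proportional to $1+2\gamma$ if $v\in e$ and to $1-2\gamma$ if not. Then $v$ lies in $e$ with probability $1/2+\gamma$, and every other vertex with probability below $1/2$. So

$$f_{LP}(x)=x(V)+2\,\mathbf E[\max\{0,1-x(e)\}]\ge\max\{x(V),\ 2-2\gamma x_v\}.$$

We may restrict attention to $x\in[0,1]^V$. Buying $v$ alone shows that $Z_{LP}=2-2\gamma$.

By Markov's inequality, $f_{LP}(\hat x)-Z_{LP}\le\gamma/2$ with probability at least $0.9$. In that case $\hat x_v\ge3/4$, and at most two coordinates of $\hat x$ are this large. Call the latter event $\mathcal A_v$.

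Let $\pi_0$ be the distribution with $\gamma=0$. At most two of the $2d$ events can occur together, so some $\mathcal A_v$ has probability at most $1/d$ under $\pi_0$. The relative entropy of $\pi_v$ from $\pi_0$ is at most their $\chi^2$-divergence, which is $8\gamma^2/\lambda$. The data processing inequality gives

$$8\gamma^2N/\lambda\ \ge\ 0.9\ln d-0.33\ \ge\ 0.4\ln d.\qquad■$$

## 4 Discrete Case: the Threshold

We now determine which ratios are attainable with a sample size independent of $n$.

**Theorem 6** *(a) The sample size of Theorem 3 suffices for ratio $(1+\varepsilon)d$, with both stages computed in polynomial time.*

*(b) For fixed $d$ and $\varepsilon>0$, ratio $(1-\varepsilon)\min\{\lambda,d\}$ requires $\Omega(\lambda\log n)$ samples, even with unit costs.*

**Proof:** For (a) we use the rounding of [5]. Choose thresholds $\theta_v$ uniformly in $(0,1]$, and buy $v$ early if $\theta_v\le d\bar x_v$. In scenario $\omega$, compute an optimal fractional recourse $r$ for $\bar x$, and buy $v$ if $d\bar x_v<\theta_v\le d(\bar x_v+r_v)$. Every edge has a vertex with $\bar x_v+r_v\ge1/d$, so every edge is hit. The expected cost is at most $d\,f_{LP}(\bar x)$.

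For (b), put $\kappa=\min\{\lambda,d\}$ and fix an integer $K$ with $d\,2^{(1-K)/2}<\varepsilon/2$. Let $V=\mathbb Z_d\times\mathbb Z_d^k$. A secret $s\in\mathbb Z_d^k$ determines the subgroup $G_s=\{(\langle s,h\rangle,h):h\in\mathbb Z_d^k\}$.

A sample is nonempty with probability $p=\kappa/\lambda$. In that case we choose $K$ independent uniform elements of $G_s$, and let $H$ be the subgroup they generate. The cosets of $H$ fall into *blocks* $\{v+(j,0)+H:j\in\mathbb Z_d\}$ of $d$ cosets each. The edges are all sets consisting of one vertex from each coset of a block. This is a $(p,K\lceil\log_2d\rceil)$-family, whose answers are the $K$ inner products. Every block has one coset inside $G_s$, so $Z^*\le n/d$.

Fix an action $x$. Let $g=1-x$, let $\mu$ be the mean of $g$, and let $g_H(v)$ be its mean on $v+H$. To hit all edges of a block, one must own an entire coset. The cheapest coset of a block has an unbought fraction of at least $\mu$ minus the sum of $|g_H-\mu|$ over the block's cosets. Summing over blocks,

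$$\frac{f(x)}n\ \ge\ 1-\mu+\kappa\Big(\frac\mu d-\mathbf E_{H,v}|g_H(v)-\mu|\Big)\ \ge\ \frac\kappa d-\kappa\,\mathbf E_{H,v}|g_H(v)-\mu|.\tag{3}$$

Averaging over $H$ keeps exactly those Fourier coefficients $\hat g(\chi)$ whose characters are trivial on $H$. A character that is nontrivial on $G_s$ is trivial on $H$ with probability at most $2^{-K}$. Since $\sum_\chi|\hat g(\chi)|^2\le1$, we obtain

$$\mathbf E_{H,v}(g_H(v)-\mu)^2\le2^{-K}+W_s,$$

where $W_s$ is the sum of $|\hat g(\chi)|^2$ over the nontrivial characters that are trivial on $G_s$.

The character with frequency $(j,u)\ne0$ is trivial on $G_s$ only if $js+u=0$. This forces $j\ne0$, and then each coordinate of $s$ has at most $d/2$ possible values. Hence $\mathbf E_s[W_s]\le2^{-k}$, and $W_s\le2^{-K}$ for all but a $2^{K-k}$ fraction of the secrets. For these secrets, (3) and the Cauchy–Schwarz inequality give $f(x)>(1-\varepsilon/2)\kappa Z^*$. Apply Lemma 2 with $h=k-K$ and $\delta=\varepsilon/2$. ■

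## 5 Discrete Case: Nearly Linear Lower Bounds

**Theorem 7** *(a) There is a constant $\varepsilon_0>0$ such that, for every $\lambda\ge2$, ratio $1+\varepsilon_0$ for vertex cover requires $\lambda n/(\log n)^{O(1)}$ samples.*

*(b) For every $d\ge4$ and $\alpha<d-2$ there is a constant $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, ratio $\alpha$ for $d$-hitting set requires $\lambda n^{1-o(1)}$ samples.*

The secret in Section 4 had only $O(\log n)$ bits. We now want a secret $s$ with almost $n$ symbols, of which a scenario reveals just one, in the form "$s_i=b$". The intended first-stage action buys an encoding of $s$. A cheap recourse will amount to a *proof* that the first-stage purchase contains the encoding of a secret whose $i$-th symbol is $b$. An affordable purchase contains only a few encodings, so it is of little use on symbols that have not been seen.

The vertices that hold the proof must be cheap in the second stage without being worth buying in the first. We arrange this once for both parts of the theorem.

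A *gadget* consists of disjoint sets $P$ and $Q$ with positive weights $\mathrm{wt}$, a positive integer $\lambda_0$, and a hypergraph $H_{i,b}$ on $P\cup Q$ for each $(i,b)\in[k]\times\Gamma$. Here $\Gamma$ is a finite alphabet. For $x\subseteq P$ and $s\in\Gamma^k$, put

$$q_{i,b}(x)=\min\{\lambda_0\,\mathrm{wt}(R\cap P)+\mathrm{wt}(R\cap Q)\ :\ x\cup R\text{ hits every edge of }H_{i,b}\},$$

$$F_s(x)=\mathrm{wt}(x)+\frac1k\sum_{i=1}^kq_{i,s_i}(x).$$

**Lemma 8** *Let $\lambda_0$, $\Gamma$ and $\alpha<\alpha'$ be fixed, and let $k$ be large. Suppose that every $x\subseteq P$ satisfies $F_s(x)>\alpha'\min F_s$ for all but a $2^{-k}$ fraction of the secrets. Then for $\lambda\ge\lambda_0$, ratio $\alpha$ requires $\Omega(\lambda k)$ samples on instances with $|P|+\lambda_0|Q|$ vertices.*

**Proof:** The vertex set consists of $P$, with costs $\mathrm{wt}$, and $\lambda_0$ copies of $Q$, with costs $\mathrm{wt}/\lambda_0$. A sample is nonempty with probability $p=\lambda_0/\lambda$. In that case we choose $i$ and a copy of $Q$ uniformly, and place $H_{i,s_i}$ on $P$ and that copy. This is a $(p,\lceil\log_2|\Gamma|\rceil)$-family, and $f(x)=F_s(x)$ for $x\subseteq P$.

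A vertex $v$ in a copy of $Q$ is used with probability at most $1/\lambda$. Postponing its purchase saves $c_v$ and adds at most $c_v$ in expectation. Thus $f(x)\ge F_s(x\cap P)$ for every action $x$, and $Z^*=\min F_s$. Apply Lemma 2 with $h=k$. ■

The proofs are described by a *test system*. It concerns binary strings $z$ of a fixed length, whose initial part is divided into $m$ symbols $z_1,\dots,z_m$ from an alphabet $\Sigma=\{0,1\}^a$. There is an indexed family $\mathcal T$ of tests, each reading a fixed set of at most $t_0$ bits of $z$. Each pair $(i,b)\in[k]\times\Gamma$ specifies which values pass each test. The bits read do not depend on $(i,b)$.

**Lemma 9** *For all constants $\ell\ge1$ and $\gamma,\varepsilon\in(0,1)$ there are constants $a$, $t_0$, $\zeta\in(0,\gamma]$ and an alphabet $\Gamma$ for which the following holds. For every large $k$ there is a test system, with string length and number of tests at most $k(\log k)^{O(1)}$, and a map $\mathrm{Enc}:\Gamma^k\to\Sigma^m$, with two properties.*

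(P3) *For all $s$ and $i$, some string $z$ with $(z_1,\dots,z_m)=\mathrm{Enc}(s)$ passes every test of $(i,s_i)$.*

(P4) *Let $L_1,\dots,L_m\subseteq\Sigma$ be lists of total size at most $\ell m$. Say that they* anticipate *$(i,b)$ if some string $z$ fails at most a $\zeta$ fraction of the tests of $(i,b)$ and has $z_j\in L_j$ for at least $\gamma m$ positions $j$. Then for all but a $2^{-k}$ fraction of the secrets $s$, the lists anticipate $(i,s_i)$ for fewer than $\varepsilon k$ indices $i$.*

We derive the theorem from these properties in Sections 5.1 and 5.2, and prove the lemma in Section 5.3.

### 5.1 Vertex Cover

**Proof of Theorem 7(a):** Apply Lemma 9 with $\ell=2$, $\gamma=1/8$ and $\varepsilon=1/6$. Put $\lambda_0=2$ and $\kappa=\zeta/2$.

The set $P$ has a vertex $[j,\sigma]$ of weight $\kappa/m$ for every position $j$ and symbol $\sigma$. The set $Q$ consists of partial assignments to $z$. It has a vertex $(j,\sigma)$ of weight $1/m$ for each assignment $z_j=\sigma$. For each test, it also has a vertex of weight $1/|\mathcal T|$ for each assignment to the bits read by that test.

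Given $(i,b)$, call a vertex of $Q$ *active* unless it belongs to a test and fails it. In $H_{i,b}$ we join two active vertices if they disagree on some bit, as in [10]. We also join each $(j,\sigma)$ to $[j,\sigma]$. Let $W_{i,b}$ be the active weight, and let $W_s$ be the mean of $W_{i,s_i}$ over $i$. Both are at most the constant $W=2^{t_0}+|\Sigma|$.

To bound the optimum, buy the vertices $[j,\mathrm{Enc}(s)_j]$ early. Later, buy all active vertices except those that agree with the string from (P3). The omitted vertices have weight 2, so

$$\min F_s\le W_s-2+\kappa.$$

Now fix $x\subseteq P$, and let $R$ be optimal for $q_{i,b}(x)$. The set $I$ of active vertices outside $R$ is independent, so it has at most one vertex for each test and each position. Thus $\mathrm{wt}(I)\le2$ and $q_{i,b}(x)\ge W_{i,b}-2$. If $\mathrm{wt}(x)>2\kappa$, then $F_s(x)>W_s-2+2\kappa$ for every $s$.

Otherwise the lists $L_j=\{\sigma:[j,\sigma]\in x\}$ have total size at most $2m$. We claim that if they do not anticipate $(i,b)$, then

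$$q_{i,b}(x)\ge W_{i,b}-2+\tfrac32\kappa.\tag{4}$$

This is immediate if $\mathrm{wt}(I)\le2-\zeta$. If not, extend the consistent assignments in $I$ to a string $z$. It fails at most a $\zeta$ fraction of the tests, and $(j,z_j)\in I$ for at least $7m/8$ positions. At each such position, $[j,z_j]\in x\cup R$. Fewer than $m/8$ of these vertices are in $x$, because $(i,b)$ is not anticipated. So at least $3m/4$ are in $R$. They cost at least $3\kappa/2$, which proves (4).

By (P4), for all but a $2^{-k}$ fraction of the secrets, (4) holds for at least $5k/6$ of the pairs $(i,s_i)$. For these secrets,

$$F_s(x)\ge W_s-2+\tfrac54\kappa>\Big(1+\frac\kappa{4W}\Big)\min F_s.$$

The gadget has $k(\log k)^{O(1)}$ vertices. Lemma 8 completes the proof with $\varepsilon_0=\kappa/(8W)$. ■

### 5.2 Hitting Set

For a large ratio we need a proof that can be decoded even when only a small part of it is consistent. This is supplied by the bipartite locally decode/reject codes of Moshkovitz and Raz. We need their construction only for constant parameters.

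**Fact 10 ([14])** *For every $\delta\in(0,1)$ there is an integer $l=l(\delta)$ such that the following holds for every constant $t$. Given $D$ distinct $t$-tuples of coordinates of a string of large length $n_0$, there is a bipartite graph $(A,B,\mathcal E)$ of size $(D+n_0)\,n_0^{o(1)}$, with label sets $\Lambda_A,\Lambda_B$ whose sizes are bounded in terms of $t$ and $\delta$.*

*Each $e=(u,v)\in\mathcal E$ carries one of the tuples, a partial map $\phi_e:\Lambda_A\to\Lambda_B$, and a map $\psi_e:\Lambda_A\to\{0,1\}^t$. All tuples are carried equally often. A labeling $C$* satisfies *$e$ if $\phi_e(C(u))=C(v)$. It* decodes *a string $z$ on $e$ if $\psi_e(C(u))$ is the restriction of $z$ to the tuple of $e$. Moreover:*

1. *For every $z$, some labeling satisfies every $e$ and decodes $z$ on every $e$.*
2. *For every labeling there are at most $l$ strings such that at most a $\delta$ fraction of all $e\in\mathcal E$ are satisfied but decode none of these strings.*

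We call the members of $\mathcal E$ *links*, to distinguish them from the edges of our hypergraphs. It matters that $l$ does not depend on $t$.

Fix a small $\varepsilon\in(0,1/4)$ and define, in this order,

$$\rho=\frac1{d-2}+\varepsilon,\quad M=\frac{16}\varepsilon,\quad\theta=\frac\varepsilon M,\quad T=\Big\lceil\frac{d\ln(1/\varepsilon)}{2\varepsilon^2}\Big\rceil,\quad\ell=T\theta^{-T},\quad\delta=\frac\varepsilon{4T\ell},\quad\gamma=\frac\delta{l(\delta)}.$$

Let $\mu_\rho$ be the distribution on subsets of a finite set $\Lambda$ that includes each point independently with probability $\rho$, and define $\mu_\theta$ likewise. We use two lemmas, proved at the end of this subsection. The first is a form of the lemma on intersecting families in [9].

**Lemma 11** *Every family $\mathcal F$ with $\mu_\rho(\mathcal F)\ge\varepsilon$ has members $S_1,\dots,S_{d-2}$, not necessarily distinct, whose union misses at most $T$ points of $\Lambda$.*

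**Lemma 12** *For every family $\mathcal F$ with $\mu_\theta(\mathcal F)\le1/2$ there is a list $L\subseteq\Lambda$ of size at most $\ell$ such that every set of at most $T$ points disjoint from $L$ has a superset outside $\mathcal F$.*

**Proof of Theorem 7(b):** Apply Lemma 9 with $\ell,\gamma,\varepsilon$, and put $\lambda_0=\lceil\theta^{-|\Sigma|}\rceil$.

*Bundles.* Let $D$ be the least multiple of $m$ that is at least $|\mathcal T|$. Form $D$ *bundles*, each consisting of one position and $t_1=\lceil2/(\zeta\gamma)\rceil$ tests, using every position equally often. We require that

$$\text{every set of more than }\zeta|\mathcal T|\text{ tests is avoided by fewer than }\gamma D\text{ bundles.}\tag{5}$$

If the tests are chosen independently and uniformly, (5) fails with probability at most $2^{|\mathcal T|}2^De^{-\zeta t_1\gamma D}<1$. So such bundles exist.

The tuple of a bundle lists the bits of its position and of its tests, padded by repetition to a common length. We append a private dummy bit to each tuple to make the tuples distinct, and apply Fact 10.

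Each link $e$ now has a bundle, and hence a position $j(e)$. This position is uniform when $e$ is uniform. For a label $\xi\in\Lambda_A$, let $\sigma_e(\xi)\in\Sigma$ be the symbol that $\psi_e(\xi)$ assigns to position $j(e)$. Given $(i,b)$, call $\xi$ *admissible* for $e$ if $\phi_e(\xi)$ is defined and $\psi_e(\xi)$ passes all tests in the bundle of $e$.

*The gadget.* Discard isolated nodes of $A$ and $B$. Every remaining node and every position gets a *cloud* of vertices.

- For $u\in A$ and $S\subseteq\Lambda_A$, the vertex $(u,S)\in Q$ has weight $\mu_\rho(S)\deg(u)/|\mathcal E|$.
- For $v\in B$ and $S\subseteq\Lambda_B$, the vertex $(v,S)\in Q$ has weight $M\mu_\theta(S)\deg(v)/|\mathcal E|$.
- For $j\in[m]$ and $S\subseteq\Sigma$, the vertex $(j,S)\in P$ has weight $M\mu_\theta(S)/m$.

There are $k^{1+o(1)}$ vertices. For each link $e=(u,v)$, the hypergraph $H_{i,b}$ contains the edge

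$$\{(u,S_1),\dots,(u,S_{d-2}),\ (v,S'),\ (j(e),S'')\}\tag{6}$$

whenever every label $\xi$ admissible for $e$ satisfies

$$\xi\in S_1\cup\dots\cup S_{d-2}\quad\text{or}\quad\phi_e(\xi)\in S'\quad\text{or}\quad\sigma_e(\xi)\in S''.$$

*The optimum.* Buy early all $(j,S)$ with $\mathrm{Enc}(s)_j\in S$. Given $i$, take the string from (P3), with arbitrary dummy bits, and its labeling $C$ from Fact 10. Buy all $(u,S)$ with $C(u)\in S$ and all $(v,S)$ with $C(v)\in S$. The label $C(u)$ is admissible for every link at $u$, so every edge (6) is hit. Therefore

$$\min F_s\le\rho+2\theta M=\frac1{d-2}+3\varepsilon.\tag{7}$$

*A fixed action.* Fix $x\subseteq P$ with $\mathrm{wt}(x)\le1$. Call a position $j$ *light* if $\{S:(j,S)\in x\}$ has $\mu_\theta$-measure at most $1/2$. In that case let $L_j$ be the list from Lemma 12, and otherwise let $L_j=\emptyset$. These lists depend only on $x$. We claim that

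$$\text{if }q_{i,b}(x)\le1-2\varepsilon,\text{ then the lists anticipate }(i,b).\tag{8}$$

Let $R$ be an optimal recourse. Define light nodes $v\in B$ and their lists $L_v$ in the same way, using $R$ in place of $x$.

The clouds of $A$ have total weight 1, of which at least $2\varepsilon$ is unbought. So for at least an $\varepsilon$ fraction of the links $(u,v)$, the unbought part of the cloud of $u$ has $\mu_\rho$-measure at least $\varepsilon$. For each such $u$, Lemma 11 gives unbought vertices $(u,S_1),\dots,(u,S_{d-2})$ such that $U_u=\Lambda_A\setminus(S_1\cup\dots\cup S_{d-2})$ has at most $T$ points.

Discard the links for which $v$ is not light, $j(e)$ is not light, or $R$ meets the cloud of $j(e)$. The first two conditions each remove at most a $2/M$ fraction of all links. The third removes at most a $1/M$ fraction, since each vertex of $R\cap P$ costs at least $\lambda_0M\theta^{|\Sigma|}/m\ge M/m$. The fraction remaining is at least $\varepsilon-5/M\ge\varepsilon/2$.

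Consider a remaining link $e=(u,v)$, and let $j=j(e)$. By Lemma 12 there are vertices $(v,S')$ and $(j,S'')$, bought in neither stage, with

$$S'\supseteq\phi_e(U_u)\setminus L_v,\qquad S''\supseteq\sigma_e(U_u)\setminus L_j.$$

The resulting set (6) is not hit, so it is not an edge. Hence some admissible $\xi\in U_u$ has $\phi_e(\xi)\notin S'$ and $\sigma_e(\xi)\notin S''$. This same label therefore has both $\phi_e(\xi)\in L_v$ and $\sigma_e(\xi)\in L_j$.

Choose $C(u)$ uniformly from $U_u$ and $C(v)$ uniformly from $L_v$, all independently. Use arbitrary labels where these sets are empty or undefined. Call a link *good* if it is satisfied, $C(u)$ is admissible for it, and $\sigma_e(C(u))\in L_{j(e)}$. Each remaining link is good with probability at least $1/(T\ell)$. So some labeling makes at least a $2\delta$ fraction of all links good.

By Fact 10 there is then a single string $z$ such that at least a $\delta/l=\gamma$ fraction of all links are good and decode $z$. Consequently, for at least $\gamma D$ bundles, $z$ passes all tests of the bundle and has $z_j\in L_j$ at its position. By (5), $z$ fails at most a $\zeta$ fraction of all tests. Also $z_j\in L_j$ for at least $\gamma m$ positions. This proves (8).

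*Conclusion.* By (8) and (P4), for all but a $2^{-k}$ fraction of the secrets,

$$F_s(x)\ge(1-\varepsilon)(1-2\varepsilon)>1-3\varepsilon.$$

The same bound is trivial when $\mathrm{wt}(x)>1$. Its ratio to (7) tends to $d-2$ as $\varepsilon\to0$. Choose $\varepsilon$ so that this ratio exceeds $\alpha$, and apply Lemma 8. ■

It remains to prove the two lemmas. For the first we use a sequential coupling in the style of Marton [13].

**Proof of Lemma 11:** Let $\nu$ be $\mu_\rho$ conditioned on $\mathcal F$. Its relative entropy from $\mu_\rho$ is at most $\ln(1/\varepsilon)$.

We generate $S_1,\dots,S_{d-2}$ one point of $\Lambda$ at a time. Let $p_r$ be the probability under $\nu$ that the current point belongs to $S_r$, given the earlier decisions for $S_r$. Lay arcs of lengths $p_1,\dots,p_{d-2}$ end to end around a circle of length 1. Choose a fresh uniform location on the circle, and put the current point in $S_r$ if that location is in the $r$-th arc. Each $S_r$ has law $\nu$, and so belongs to $\mathcal F$.

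A point can be missed only if some $p_r<1/(d-2)=\rho-\varepsilon$. By Pinsker's inequality, the relative entropy of $\mathrm{Bernoulli}(p_r)$ from $\mathrm{Bernoulli}(\rho)$ is then at least $2\varepsilon^2$. For each $r$, the chain rule bounds the expected sum of these relative entropies over all points by $\ln(1/\varepsilon)$. The expected number of missed points is thus at most $(d-2)\ln(1/\varepsilon)/(2\varepsilon^2)\le T$. ■

**Proof of Lemma 12:** Call a set of at most $T$ points *blocked* if all its supersets are in $\mathcal F$. The empty set is not blocked. Take a maximal collection of pairwise disjoint blocked sets, say $r$ of them, and let $L$ be their union. Every blocked set meets $L$.

A $\mu_\theta$-random set contains one of the $r$ sets with probability at least $1-(1-\theta^T)^r$, and it then lies in $\mathcal F$. Hence $(1-\theta^T)^r\ge1/2$. This gives $r\le\theta^{-T}$ and $|L|\le\ell$. ■

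### 5.3 Constructing the Tests

We use Dinur's quasi-linear assignment tester, which builds on the work of Ben-Sasson and Sudan [2].

**Fact 13 ([8])** *There is a constant $\varepsilon_1\in(0,1]$ such that every satisfiable Boolean circuit of size $S$ has a family of $S(\log S)^{O(1)}$ tests with the following properties. Each test reads $O(1)$ bits of the input and of an auxiliary string of length $S(\log S)^{O(1)}$. For an accepted input, some auxiliary string passes every test. For an input at relative Hamming distance $\Delta$ from the set of accepted inputs, every auxiliary string fails at least an $\varepsilon_1\Delta$ fraction of the tests.*

**Proof of Lemma 9:** Put $J=\lceil4\ell/\gamma\rceil$, $a=6J^2$ and $\zeta=\varepsilon_1\gamma/(24a)$. Let $|\Gamma|$ be a power of two that is at least $J\,4^{1/\varepsilon}$.

*The code.* We choose $\mathrm{Enc}$ so that distinct codewords agree in at most $m/J^2$ positions. Start with a Reed–Solomon code of constant rate at most $1/(2J^2)$ over $\mathbb F_{2^r}$, where $r=O(\log k)$. Concatenate it with an $\mathbb F_2$-linear map $\{0,1\}^r\to\Sigma^r$ under which every nonzero message has at most $r/(2J^2)$ zero symbols. Such a map exists, since a random linear map fails with probability at most $2^r\cdot2^r\cdot2^{-3r}$. By fast polynomial evaluation and interpolation, circuits of size $k(\log k)^{O(1)}$ compute $\mathrm{Enc}$ and invert it on codewords.

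*The tests.* Write $\langle i,b\rangle\in\Gamma^k$ for the binary representation of $(i,b)$, padded with zeros. A circuit of size $k(\log k)^{O(1)}$ recognizes the pairs

$$(w,w')=(\mathrm{Enc}(s),\ \mathrm{Enc}\langle i,s_i\rangle),\qquad s\in\Gamma^k,\ i\in[k].$$

It inverts both words, checks them by encoding again, and looks up $s_i$. Apply Fact 13 to this circuit. The string $z$ consists of $w$, $w'$ and the auxiliary string.

There are two groups of tests. The first is the family from Fact 13. The second checks, for each $j$, that $w'_j=(\mathrm{Enc}\langle i,b\rangle)_j$. Repeat the smaller group so that each makes up at least a third of $\mathcal T$. The bits read do not depend on $(i,b)$, and (P3) is immediate.

*Property (P4).* Suppose that $z$ witnesses that the lists anticipate $(i,b)$. It fails at most a $3\zeta$ fraction of each group. By Fact 13, $(w,w')$ differs from some accepted pair $(\mathrm{Enc}(s'),\mathrm{Enc}\langle i',s'_{i'}\rangle)$ in at most $2am\cdot3\zeta/\varepsilon_1=\gamma m/4$ symbols. By the second group of tests, $w'$ differs from $\mathrm{Enc}\langle i,b\rangle$ in at most $3\zeta m\le m/8$ symbols.

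The codewords $\mathrm{Enc}\langle i',s'_{i'}\rangle$ and $\mathrm{Enc}\langle i,b\rangle$ thus agree in more than half of their positions, and so are equal. It follows that $s'_i=b$. Moreover, $\mathrm{Enc}(s')_j\in L_j$ for at least $\gamma m/2$ positions.

Fewer than $J$ secrets $s'$ can have this last property. Otherwise inclusion–exclusion, applied to $J$ of them, would give

$$\sum_j|L_j|\ \ge\ J\cdot\frac{\gamma m}2-\binom J2\frac m{J^2}\ >\ 2\ell m-\frac m2\ >\ \ell m.$$

So for each $i$, the lists anticipate $(i,b)$ for fewer than $J$ values of $b$. For a uniform secret $s$, the probability that they anticipate at least $\varepsilon k$ of the pairs $(i,s_i)$ is at most $2^k(J/|\Gamma|)^{\varepsilon k}\le2^{-k}$. ■
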